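\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IP}[1]{\operatorname{val}(#1\text{-}\mathrm{IP})}
\newcommand{\LP}[1]{\operatorname{val}(#1\text{-}\mathrm{LP})}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\tr}{tr}
\providecommand{\keywords}[1]{\textbf{Keywords} #1}

\title{The approximation threshold of $k$-means clustering\\on Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means objective is hard to approximate, and even for Gaussian mixtures, efficient certificates of near-optimality have required separated components or restrictions on $k$ and the dimension.
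We determine the best possible approximation error for this model up to logarithmic factors.
If the data is drawn from any mixture of at most $k$ Gaussians whose covariances have effective rank at least $r$, then local search on a random sample finds a $(1+O(\log^2r/r))$-approximation, and a linear program on random samples certifies it with high confidence.
The means, the dimension and $k$ are arbitrary.
For fixed $r$, the runtime is polynomial in $k$, the dimension and the inverse of the smallest weight, and it is independent of the number of data points.
Conversely, achieving ratio $1+\epsilon_0/r$ is NP-hard under randomized reductions, for an absolute constant $\epsilon_0>0$.
As a consequence, $k$-means has a polynomial-time approximation scheme with a matching certificate on every mixture of $k$ spherical Gaussians, in every dimension.
\end{abstract}

\keywords{$k$-means clustering, approximation certificate, Gaussian mixture model, local search, linear programming}

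\section{Introduction}

The $k$-means problem asks for $k$ centers that minimize the average squared distance from a data point in $\R^m$ to its nearest center.
It is NP-hard to approximate within some constant factor (\citet{ACKS}), and the published worst-case ratios remain above $3$ (see \citet{Anand}).
Approximation schemes are available when $k$ is fixed (\citet{KSS}), when $m$ is fixed (\citet{CKM,FRS}), and when a stability condition keeps the optimal clusters apart (\citet{ABS,CS}).
In other cases, someone who has run a heuristic needs a lower bound on the optimal value in order to know how good the result is.

\citet{MV} showed how to obtain such a bound in sub-linear time.
They solve the semidefinite relaxation of \citet{PW} on small random samples of the data, and a hypothesis test turns the resulting values into a lower bound that holds with high confidence for every data set.
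For a mixture of two Gaussians with identity covariance in high dimension, they proved that the bound is within a factor $3$ of optimal.
\citet{CMVX} improved this to $(m+1)/(m-3k-2)$ for $k$ such Gaussians of equal weight, which is close to $1$ when $m\gg k$ and gives nothing when $k\geq m/3$.
Deterministic bounds that split the data into small pieces also perform well in experiments (\citet{CPS}).

This leaves open how well $k$-means can be solved and certified on a general mixture of $k$ Gaussians.
Estimating the means does not answer the question.
For example, if $k$ standard Gaussians nearly coincide, then their means have cost about $m$, while the optimal cost has order $mk^{-2/m}$.
A good solution must decide which components receive their own center, which share one, and which are split among many.
As we will see, this trade-off can encode an NP-hard problem.

The answer is governed by one parameter, the \emph{effective rank} $\tr(\Sigma)/\|\Sigma\|_{2\to2}$ of the covariances.
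If every component has effective rank at least $r$, then ratio $1+O(\log^2r/r)$ can be achieved and certified from random samples, whatever the means, the dimension and $k$.
Ratio $1+\epsilon_0/r$ is already NP-hard.
The reason for the upper bound is that a Gaussian of large effective rank relies heavily on at most one center.
Since there are no more components than centers, local search takes care of these important centers.
The others give rapidly diminishing returns: doubling their number changes the cost by a fraction of roughly $1/r$.
To our knowledge, the resulting algorithm gives the first approximation scheme for mixtures of $k$ spherical Gaussians that needs neither separation nor a restriction on $k$ or $m$.

In the next section, we describe the algorithm and state our guarantees.
Section~3 discusses what remains open, and the remaining sections contain the proofs.

\section{Method}

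Fix $k\geq2$ and data $\{x_i\}_{i\in T}\subseteq\R^m$, and put $N=|T|$.
For a finite measure $P$ on $\R^m$ and a finite nonempty set $C$ of centers, write
\[
f_P(C)=\int\dist(x,C)^2\,dP(x).
\]
For $S\subseteq T$, we write $f_S$ when $P$ is the empirical distribution of $\{x_i\}_{i\in S}$.
The $k$-means problem is then
\begin{equation}
\tag{$T$-IP}
\text{minimize}\quad f_T(C)\quad\text{subject to}\quad C\subseteq\R^m,~|C|\leq k.
\end{equation}
Constants in $O(\cdot)$ are absolute throughout.

We use the test of \citet{MV}.
Suppose $V\geq0$ is a random variable with $\E V\leq\IP{T}$.
Draw independent copies $V_1,\ldots,V_\ell$ and put
\begin{equation}
\label{eq.B}
B=\delta^{1/\ell}\min_{j\in[\ell]}V_j.
\end{equation}
By Markov's inequality, each $V_j$ exceeds $\delta^{-1/\ell}\IP{T}$ with probability at most $\delta^{1/\ell}$, and so $B\leq\IP{T}$ with confidence $1-\delta$.

Our choice of $V$ depends on integers $r$ and $s$.
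Draw a sketch $S$ uniformly from $\binom{T}{s}$, and let $Z$ be the set of all averages of $r$ points of the sketch, with repetitions allowed.
We solve the standard linear relaxation with candidate centers $Z$:
\begin{equation}
\tag{$S$-LP}
\begin{aligned}
&\text{minimize}&&\frac1s\sum_{i\in S}\sum_{z\in Z}X_{iz}\|x_i-z\|^2\\
&\text{subject to}&&\sum_{z\in Z}X_{iz}=1,\quad 0\leq X_{iz}\leq y_z,\quad\sum_{z\in Z}y_z=k.
\end{aligned}
\end{equation}
Put $V=\LP{S}/(1+1/r)$.
The resulting certificate is valid without any model.

\begin{theorem}
\label{thm.valid}
For every data set and every $s\leq N$, we have $0\leq V\leq\IP{S}$ and $\E V\leq\IP{T}$.
\end{theorem}

\begin{proof}
We use an observation of \citet{IKI}.
In an optimal clustering of $S$, replace each centroid by the average of $r$ independent uniform points of its cluster.
This multiplies the cost by $1+1/r$ in expectation.
Any set of at most $k$ points of $Z$ gives a feasible point of ($S$-LP) with the same cost, so $V\leq\IP{S}$.
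If $C^\star$ is optimal in ($T$-IP), then $\E\IP{S}\leq\E f_S(C^\star)=\IP{T}$.
\end{proof}

To find centers, we use single-swap local search (\citet{Arya,Kanungo}).
We abbreviate $C\cup\{z\}$ to $C+z$ and $C\setminus\{c\}$ to $C-c$.
Call a set $C\subseteq Z$ of size $k$ \emph{$\tau$-locally optimal} for $S$ if
\[
f_S(C-c+z)\geq(1-\tau)f_S(C)\qquad\text{for all }c\in C,~z\in Z.
\]
Farthest-first traversal of the sketch gives $k$ centers of cost at most $2s\IP{S}$, and from there, $O(\tau^{-1}\log s)$ improving swaps reach such a set.
(If the sketch has at most $k$ distinct points, we simply return them.)

Our algorithm draws $\ell=\lceil r\log(1/\delta)\rceil$ independent sketches.
It returns the bound $B$ in \eqref{eq.B}, along with a set $C$ that is $1/(rk)$-locally optimal for the first sketch.
This takes $\ell ms^{O(r)}$ arithmetic operations, where the linear programs can be solved by the method of \citet{Tardos}.
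Our main result says that $C$ and $B$ nearly match.

\begin{theorem}
\label{thm.main}
There is an absolute constant $A$ for which the following holds.
Take an integer $r\geq A$, numbers $\delta\in(0,1/2)$ and $w\in(0,1]$, and $N\geq s=\lceil(kr/(w\delta))^A\rceil$.
Draw $\{x_i\}_{i\in T}$ independently from any mixture of at most $k$ Gaussians in $\R^m$, each with weight at least $w$ and a nonzero covariance of effective rank at least $r$.
Then with probability at least $1-\delta$,
\[
f_T(C)\leq\Big(1+\frac{A\log^2r}{r}\Big)B.
\]
\end{theorem}

The covariances may differ in shape and scale, and the algorithm never estimates them.
In the event of Theorem~\ref{thm.main}, $B$ is at least $\IP{T}$ divided by the stated factor, and so it also measures the quality of any other proposed clustering.

The dependence on $r$ is optimal up to the logarithms, and the bound on the number of components is nearly optimal as well.
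Say that a randomized algorithm \emph{achieves ratio $\lambda$} on a class of mixtures if there is a polynomial $p$ with the following property.
Given $k$ and $N\geq p(k,m,1/w)$ points drawn from a mixture in the class with smallest weight $w$, the algorithm uses polynomially many bit operations, and with probability at least $2/3$ it outputs a number within a factor $\lambda$ of $\IP{T}$.
This covers both finding a good clustering and certifying one.

\begin{theorem}
\label{thm.hard}
There is an absolute constant $\epsilon_0>0$ for which the following holds.
Fix an integer $r\geq1$ and $\beta\in(0,1]$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm achieves
\begin{itemize}
\item[(i)]
ratio $1+\epsilon_0/r$ on mixtures of at most $k$ Gaussians with a common covariance of effective rank $r$, or
\item[(ii)]
ratio $1+\epsilon_0$ on mixtures of at most $k+k^\beta$ Gaussians with identity covariance and equal weights.
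\end{itemize}
This remains true if the algorithm is given the parameters of the mixture.
\end{theorem}

The hard instances in (i) have ambient dimension much larger than $r$.
This cannot happen for well-conditioned covariances, and there we obtain an approximation scheme in all dimensions at once.

\begin{theorem}
\label{thm.ptas}
Fix $\epsilon>0$ and $\kappa\geq1$.
In each of the following settings, there is an algorithm that returns at most $k$ centers $C$ and a bound $B$ such that $f_T(C)\leq(1+\epsilon)B$ with probability at least $1-\delta$.
The polynomials depend only on $\epsilon$ and $\kappa$.
\begin{itemize}
\item[(i)]
The data is drawn from a mixture of at most $k$ Gaussians with weights at least $w$ and covariances of condition number at most $\kappa$, and $N\geq\operatorname{poly}(k/(w\delta))$.
The runtime is $m\operatorname{poly}(k/(w\delta))$, and for every data set, $B\leq\IP{T}$ with confidence $1-\delta$.
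\item[(ii)]
The data is drawn from a mixture of at most $k$ Gaussians with identity covariance and arbitrary weights, and $N\geq\operatorname{poly}(k/\delta)$.
The runtime is $m\operatorname{poly}(N)$, and for every data set, $B\leq\IP{T}$ with certainty.
\end{itemize}
\end{theorem}

\section{Discussion}

Theorems~\ref{thm.main} and~\ref{thm.hard} place the best ratio for Gaussian mixtures between $1+\epsilon_0/r$ and $1+O(\log^2r/r)$.
We expect the lower bound to have the right order.
Our runtime has exponent $O(r)$, and we have made no effort to optimize the sketch size, so when $m\gg k$ the semidefinite certificates of \citet{MV} and \citet{CMVX} remain much cheaper.
It would be interesting to know whether Theorem~\ref{thm.ptas} holds with an exponent that does not depend on $\epsilon$, or with only $O(k)$ data points.

Finally, the comparison between local search and the linear program (Lemma~\ref{lem.local}) uses no geometry beyond the triangle inequality.
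Apart from a routine sampling bound, the Gaussian assumption enters only through the inequality~\eqref{eq.diffuse} below.
Proving this inequality for other distributions is therefore the main step toward extending our guarantee to their mixtures.

\section{Proofs of Theorems~\ref{thm.main} and~\ref{thm.ptas}}

We measure the effect of adding or deleting a center by
\[
\gain_P(z;C)=f_P(C)-f_P(C+z),
\qquad
\loss_P(c;C)=f_P(C-c)-f_P(C).
\]
Since $\gain_P(z;C)=\int(\dist(x,C)^2-\|x-z\|^2)_+\,dP(x)$, gains can only decrease as $C$ grows.
Call $P$ \emph{$\eta$-diffuse} with respect to $Z$ if every $C\subseteq Z$ with $|C|\geq2$ contains a center $c_0$ such that
\begin{equation}
\label{eq.diffuse}
\sum_{c\in C-c_0}\loss_P(c;C)\leq\eta f_P(C)+\frac1{10}\max_{z\in Z}\gain_P(z;C).
\end{equation}
We fix one such $c_0$ and call it the \emph{principal center} of $P$ in $C$.
Multiplying $P$ by a positive number does not affect this property, and a point mass is $0$-diffuse.

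The proof rests on three lemmas.
The first is deterministic, and it is proved in Section~\ref{sec.local}.

\begin{lemma}
\label{lem.local}
Take $\eta\in(0,1/e]$, and let $P$ be a sum of at most $k$ measures that are $\eta$-diffuse with respect to $Z$.
Suppose that
\begin{equation}
\label{eq.close}
|f_S(C')-f_P(C')|\leq\frac{\eta}{k}f_P(C')
\qquad\text{whenever }1\leq|C'|\leq3k\log(1/\eta).
\end{equation}
Then every set $C$ that is $(\eta/k)$-locally optimal for $S$ satisfies
\[
\LP{S}\geq\big(1-O(\eta\log(1/\eta))\big)f_S(C).
\]
\end{lemma}

The second shows that Gaussians are diffuse, with a bound that does not depend on the number of centers.
It is proved in Section~\ref{sec.gauss}.

\begin{lemma}
\label{lem.gauss}
Suppose $\Sigma\neq0$ has effective rank at least $r\geq32$, and that some $z\in Z$ satisfies $\|z-\mu\|^2\leq2\tr(\Sigma)/r$.
Then $\mathcal N(\mu,\Sigma)$ is $O(\log r/r)$-diffuse with respect to $Z$.
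\end{lemma}

The third is a relative-error version of the dimension-free sampling bound of \citet{BDL}.

\begin{lemma}
\label{lem.sample}
Let $P$ be a mixture of Gaussians with nonzero covariances and weights at least $w$, and let $S$ consist of $s$ independent draws from $P$.
Then
\[
\E\sup_{1\leq|C|\leq K}\bigg|\frac{f_S(C)}{f_P(C)}-1\bigg|=O\big(K^3w^{-2}s^{-1/6}\big).
\]
\end{lemma}

\begin{proof}
Fix a component $G=\mathcal N(\mu,\Sigma)$, and put $v=\tr\Sigma$ and $a=\dist(\mu,C)$.
A real Gaussian of variance $\lambda>0$ lies within $\sqrt\lambda/(2K)$ of one of $K$ given numbers with probability less than $1/2$.
Summing over the eigendirections of $\Sigma$ gives
\begin{equation}
\label{eq.floor}
f_G(C)\geq\frac{v}{8K^2}.
\end{equation}
The triangle inequality gives $a^2\leq2f_G(C)+2v$, and so $a^2+v\leq26K^2f_P(C)/w$.

Label each draw by its component.
Let $\varphi_C$ equal $\dist(x,C)^2/(a^2+v)$ on draws from $G$, and $0$ on the others.
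There are at most $1/w$ components, so it suffices to show that the expected supremum over $C$ of the deviation between the sample mean and the true mean of $\varphi_C$ is $O(Ks^{-1/6})$.

Normalize so that $\mu=0$ and $v=1$, and put $R=s^{1/12}$.
If $\|x\|>R$, then $\varphi_C\leq2\|x\|^2\leq2\|x\|^4/R^2$.
Since $\int\|x\|^4\,dG\leq3$, these points contribute $O(R^{-2})$.
If $\|x\|\leq R$, then centers of norm greater than $a+2R$ are irrelevant, and on draws from $G$,
\[
\varphi_C=\min_{c\in C,\,\|c\|\leq a+2R}\Big\langle\frac{(1,-2c,\|c\|^2)}{a^2+1},(\|x\|^2,x,1)\Big\rangle.
\]
Both vectors have norm $O(R^2)$, and we set the second to zero on all other draws.
The corresponding class of linear functions has Rademacher complexity $O(R^4/\sqrt s)$.
By the contraction inequality and the identity $2\min(p,q)=p+q-|p-q|$, minima of $K$ such functions have Rademacher complexity $O(KR^4/\sqrt s)$.
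Symmetrization completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $P$ denote the mixture.
Put $\eta=A_0\log r/r$, where $A_0\geq1$ is the constant in Lemma~\ref{lem.gauss}, and put $K=3kr\geq3k\log(1/\eta)$.
Each sketch, considered by itself, consists of $s$ independent draws from $P$.
If $A$ is large enough, then the following hold together with probability at least $1-\delta$:
\begin{itemize}
\item[(a)]
For $T$ and for every sketch, the cost of every set of at most $K$ centers differs from its cost under $P$ by a relative error of at most $1/(rk)$.
\item[(b)]
For every sketch and every component $\mathcal N(\mu,\Sigma)$, some $z\in Z$ satisfies $\|z-\mu\|^2\leq2\tr(\Sigma)/r$.
\end{itemize}
Indeed, (a) follows from Lemma~\ref{lem.sample}, Markov's inequality and a union bound.
For (b), a sketch contains at least $ws/2$ draws from a given component except with probability $e^{-ws/8}$.
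These form $\lfloor ws/(2r)\rfloor$ disjoint groups of size $r$, and by Markov's inequality, the average of each group independently qualifies as $z$ with probability at least $1/2$.

In this event, Lemmas~\ref{lem.local} and~\ref{lem.gauss} apply to every sketch.
Write $\approx$ for equality up to a factor $1+O(\log^2r/r)$.
If $C_S$ is $1/(rk)$-locally optimal for a sketch $S$, then Lemma~\ref{lem.local} and the inequalities $V\leq\IP{S}\leq f_S(C_S)$ give $V\approx\IP{S}\approx f_S(C_S)$.
By (a), we also have $\IP{S}\approx\IP{T}$ and $f_S(C_S)\approx f_T(C_S)$.
Since $e^{-1/r}\leq\delta^{1/\ell}\leq1$, we conclude that $B\approx\IP{T}\approx f_T(C)$.
\end{proof}

In low dimensions, we rely on the known approximation scheme.

\begin{proposition}[\citet{CKM,FRS}]
\label{prop.fixed}
For fixed $m$ and $\epsilon>0$, there is a deterministic polynomial-time $(1+\epsilon)$-approximation algorithm for $k$-means in $\R^m$, where $k$ is part of the input.
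\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm.ptas}]
Choose $r$ large enough in terms of $\epsilon$.
In (i), every covariance has effective rank at least $m/\kappa$, so Theorems~\ref{thm.valid} and~\ref{thm.main} apply when $m\geq\kappa r$.
If $m<\kappa r$, use Proposition~\ref{prop.fixed} to find a $(1+1/r)$-approximation $C_S$ for each sketch, and put $V=f_S(C_S)/(1+1/r)$.
Then $V\leq\IP{S}$ for every data set, and the last paragraph of the previous proof applies as before.

In (ii), we take $S=T$ and $B=V$.
Proposition~\ref{prop.fixed} handles $m<r$, so assume $m\geq r$, and define $\eta$ and $K$ as before.
Condition on the component labels, and call a component small if it received fewer than $\sqrt N$ points.
Let $P$ be the mixture with the empirical weights in which each small component is replaced by a point mass at its mean.
Let $T'$ be the data set in which the points of each small component are moved to its mean.
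Applying Lemma~\ref{lem.sample} to each of the other components shows that $f_{T'}$ approximates $f_P$ on all sets of at most $K$ centers, with expected relative error $O(kK^3N^{-1/12})$.
By the triangle inequality in $L^2$,
\[
\E\sup_C\Big(\sqrt{f_T(C)}-\sqrt{f_{T'}(C)}\Big)^2\leq\frac{km}{\sqrt N}.
\]
On the other hand, applying \eqref{eq.floor} to the largest component gives $f_P(C)\geq m/(8kK^2)$ whenever $|C|\leq K$.
Thus, for $N\geq\operatorname{poly}(k/\delta)$, with probability at least $1-\delta$ both \eqref{eq.close} holds and (b) holds for all components that are not small.
Lemmas~\ref{lem.local} and~\ref{lem.gauss} then give the result.
\end{proof}

\section{Proof of Lemma~\ref{lem.local}}
\label{sec.local}

Let $(X,y)$ be optimal in ($S$-LP), and let $L$ denote its value, so that $L\leq f_S(C)$.
Draw $z_1,z_2,\ldots$ independently from the distribution $y/k$ on $Z$, and put $C_j=C\cup\{z_1,\ldots,z_j\}$.
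Take
\[
n_0=\lfloor\eta k\rfloor,\qquad n=\lceil k\log(1/\eta)\rceil,
\]
and note that $|C_n|\leq3k\log(1/\eta)$.
We will show that $C_n$ is almost as cheap as the linear program, that the first $n_0$ draws gain little, and that the remaining draws also gain little.

\medskip
\noindent\textbf{Step 1: the cost after $n$ draws.}
This step is standard in bicriteria approximation (cf.\ \citet{Young,MMSW}).
For any set $C'$, the constraints $0\leq X_{iz}\leq y_z$ give
\[
\sum_{z\in Z}y_z\gain_S(z;C')
\geq\frac1s\sum_{i\in S}\sum_{z\in Z}X_{iz}\Big(\dist(x_i,C')^2-\|x_i-z\|^2\Big)
=f_S(C')-L.
\]
Therefore $\E f_S(C_j)-L\leq(1-1/k)(\E f_S(C_{j-1})-L)$, and so
\begin{equation}
\label{eq.late}
\E f_S(C_n)-L\leq\eta f_S(C).
\end{equation}

\medskip
\noindent\textbf{Step 2: the first $n_0$ draws.}
We claim that
\begin{equation}
\label{eq.fractional}
\sum_{z\in Z}y_z\gain_S(z;C)\leq11f_S(C).
\end{equation}
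Partition $S$ and $Z$ into sets $S_c$ and $Z_c$ according to the nearest center $c\in C$.
Local optimality gives, for every $c\in C$ and $z\in Z$,
\begin{align}
\gain_S(z;C)
\nonumber&\leq f_S(C-c+z)-f_S(C+z)+\frac\eta kf_S(C)\\
\label{eq.swap}&\leq\frac1s\sum_{i\in S_c}\dist(x_i,C-c+z)^2+\frac\eta kf_S(C).
\end{align}
Split $y$ into $k$ probability measures $\nu_c$ as follows.
First give $\nu_c$ the $\min\{1,y(Z_c)\}$ units of mass in $Z_c$ that lie closest to $c$.
Then use the leftover mass to fill the measures arbitrarily.

Fix $i\in S_c$.
The row $X_{i\cdot}$ is a probability measure dominated by $y$.
By matching mass in order of distance from $c$, we can therefore couple $z\sim\nu_c$ with $z'\sim X_{i\cdot}$ so that $\|z-c\|\leq\|z'-c\|$ whenever $z'\in Z_c$.
In that case,
\[
\|x_i-z\|\leq\|x_i-c\|+\|z'-c\|\leq2\|x_i-c\|+\|x_i-z'\|.
\]
Otherwise, $z'\in Z_{c'}$ for some $c'\neq c$, and
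\[
\|x_i-c'\|\leq\|x_i-z'\|+\|z'-c\|\leq\|x_i-c\|+2\|x_i-z'\|.
\]
In both cases, $\dist(x_i,C-c+z)^2\leq5(\|x_i-c\|^2+\|x_i-z'\|^2)$.
Averaging \eqref{eq.swap} over $z\sim\nu_c$ and summing over $c$ bounds the left-hand side of \eqref{eq.fractional} by $5(f_S(C)+L)+\eta f_S(C)$, which proves the claim.
Since gains decrease as centers are added, it follows that
\begin{equation}
\label{eq.early}
f_S(C)-\E f_S(C_{n_0})\leq\frac{n_0}{k}\cdot11f_S(C)\leq11\eta f_S(C).
\end{equation}

\medskip
\noindent\textbf{Step 3: the components gain little from single centers.}
This is where we use the bound on the number of components.
Write $P=\sum_tP_t$, abbreviate the subscript $P_t$ to $t$, and put
\[
g_t=\max_{z\in Z}\gain_t(z;C),\qquad e_t=\eta f_t(C)+\frac{g_t}{10}.
\]
The right-hand side of \eqref{eq.diffuse} decreases as centers are added.
Thus, whenever $C\subseteq C'\subseteq Z$, the losses of $P_t$ at its non-principal centers in $C'$ sum to at most $e_t$.
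We claim that
\begin{equation}
\label{eq.single}
\sum_t(e_t+g_t)\leq11\eta f_P(C).
\end{equation}

Let $\pi(t)$ be the principal center of $P_t$ in $C$.
We pair components with centers by the counting argument of \citet{Arya}.
Suppose $k_0$ centers have no preimage under $\pi$, $k_1$ have one, and $k_2$ have several.
Let $M$ be the number of components that share their principal center with another component.
Then $M\leq k-k_1=k_0+k_2\leq k_0+M/2$, and so $M\leq2k_0$.
To each such component $t$, assign a center $c_t$ with no preimage, using each center at most twice.
For every other component, put $c_t=\pi(t)$.
In all cases, $c_t\neq\pi(u)$ for every $u\neq t$.

Suppose $g_t>e_t$, and let $z$ attain $g_t$.
Then $\loss_t(z;C+z)=g_t>e_t$, so $z$ must be the principal center of $P_t$ in $C+z$.
Hence $\loss_t(c_t;C+z)\leq e_t$, and so
\[
f_P(C-c_t+z)-f_P(C)\leq-g_t+e_t+\sum_{u\neq t}\loss_u(c_t;C).
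\]
By local optimality and \eqref{eq.close}, the left-hand side is at least $-(3\eta/k)f_P(C)$.
Therefore
\[
g_t\leq e_t+\sum_{u\neq t}\loss_u(c_t;C)+\frac{3\eta}{k}f_P(C),
\]
and this also holds when $g_t\leq e_t$.
When we sum over $t$, the middle term includes only non-principal losses, each at most twice.
Thus
\[
\sum_tg_t\leq3\sum_te_t+3\eta f_P(C)=6\eta f_P(C)+\frac3{10}\sum_tg_t.
\]
This gives $\sum_tg_t\leq9\eta f_P(C)$, and \eqref{eq.single} follows.

\medskip
\noindent\textbf{Step 4: the remaining draws.}
Let $C_j^{(i)}$ be defined like $C_j$, but without the $i$th draw.
The draws are exchangeable, and so
\[
\E\big[f_t(C_{j-1})-f_t(C_j)\big]=\frac1j\,\E\sum_{i=1}^j\big[f_t(C_j^{(i)})-f_t(C_j)\big].
\]
The $i$th term vanishes if $z_i$ belongs to $C$ or coincides with another of the $j$ draws.
Otherwise, it equals $\loss_t(z_i;C_j)$, which is at most $\gain_t(z_i;C)\leq g_t$.
At most one of these terms comes from the principal center of $P_t$ in $C_j$, and so the sum is at most $e_t+g_t$.
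Summing over $t$ and $j$ with \eqref{eq.single}, and passing from $P$ to $S$ with \eqref{eq.close}, we get
\begin{equation}
\label{eq.middle}
\E f_S(C_{n_0})-\E f_S(C_n)
\leq\bigg(\frac{2\eta}{k}+11\eta\sum_{j=n_0+1}^n\frac1j\bigg)f_P(C)
=O(\eta\log(1/\eta))f_S(C).
\end{equation}
The last step uses $n/(n_0+1)\leq2\eta^{-1}\log(1/\eta)$.
Adding \eqref{eq.late}, \eqref{eq.early} and \eqref{eq.middle} proves the lemma.
\qed

\section{Proof of Lemma~\ref{lem.gauss}}
\label{sec.gauss}

Translate so that $\mu=0$, draw $x\sim\mathcal N(0,\Sigma)$, and put
\[
\sigma^2=\|\Sigma\|_{2\to2},\qquad v=\tr\Sigma,\qquad\rho=v/\sigma^2\geq r.
\]
Fix $C$ with $|C|\geq2$.
We will prove \eqref{eq.diffuse} with $c_0$ a center of smallest norm.
Adding a small multiple of the identity to $\Sigma$ preserves the hypotheses, so by continuity we may assume that $\Sigma$ is invertible.
We use three standard facts: Gaussian integration by parts, the Poincar\'e inequality and the isoperimetric inequality (see \citet{BLM} for the last two).

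\begin{proposition}
\label{prop.gauss}
Let $\Psi\colon\R^m\to\R^m$ be Lipschitz, let $h\colon\R^m\to\R$ be $1$-Lipschitz, and let $\bar\Phi$ denote the standard normal tail function.
Then
\begin{itemize}
\item[(i)] $\E\langle x,\Psi(x)\rangle=\E\tr(\Sigma\,D\Psi(x))$,
\item[(ii)] $\operatorname{Var}h(x)\leq\sigma^2\E\|\nabla h(x)\|^2$, and
\item[(iii)] if $\Prob(h(x)>t)\leq\bar\Phi(\alpha)$, then $\Prob(h(x)>t+\sigma u)\leq\bar\Phi(\alpha+u)$ for every $u\geq0$.
\end{itemize}
\end{proposition}

Let $d_1(x)\leq d_2(x)$ be the distances from $x$ to its two nearest centers.
Both functions are $1$-Lipschitz.
Put $f=\E d_1^2$ and
\[
F_c(x)=\big(\dist(x,C-c)^2-\|x-c\|^2\big)_+.
\]
The loss of $c$ is $\E F_c$.
At most one $F_c$ is positive at any point, and $\sum_cF_c=d_2^2-d_1^2$.
We consider two cases, according to how finely $C$ quantizes the Gaussian.

\medskip
\noindent\textbf{Case I: $f\leq v/100$.}
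Here we bound the losses of all centers, including $c_0$.
We start with the truncated functions
\[
U_c(x)=\Big(\min\big\{\dist(x,C-c)^2,v/4\big\}-\|x-c\|^2\Big)_+.
\]
Fix $c$, write $d=\|x-c\|$, and let $e$ be a unit vector with $c=\|c\|e$.
The vector field $b(x)=x-c-de$ satisfies
\[
\|b\|\leq2d,\qquad\tr(\Sigma\,Db)\geq v-\sigma^2,\qquad\langle x,b\rangle=\langle c,b\rangle+\langle x-c,b\rangle\leq2d^2,
\]
where the last bound uses $\langle c,b\rangle=\langle c,x-c\rangle-d\|c\|\leq0$.
Where $U_c>0$, we have $d=d_1$ and $2d^2\leq v/2$, and almost everywhere on this set,
\[
\|b\|\,\|\nabla U_c\|\leq2d\Big(2\sqrt{d^2+U_c}+2d\Big)\leq8d^2+2U_c.
\]
Proposition~\ref{prop.gauss}(i) with $\Psi=U_cb$ now gives
\[
\Big(\frac v2-\sigma^2\Big)\E U_c
\leq\E\Big[U_c\big(\tr(\Sigma\,Db)-\langle x,b\rangle\big)\Big]
=-\E\langle\nabla U_c,\Sigma b\rangle
\leq\sigma^2\,\E\big[8d_1^21_{\{U_c>0\}}+2U_c\big].
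\]
Since $v/2-3\sigma^2\geq v/4$, summing over $c$ shows that
\begin{equation}
\label{eq.near}
\E\big(\min\{d_2^2,v/4\}-d_1^2\big)_+=\sum_c\E U_c\leq\frac{32f}{\rho}.
\end{equation}

It remains to control the event $\{d_2^2>v/4\}$, whose probability we write as $\bar\Phi(\alpha)$.
By \eqref{eq.near}, $\E\min\{d_2^2,v/4\}\leq2f\leq v/50$, and so Markov's inequality gives
\[
\bar\Phi(\alpha)\leq\frac{8f}{v},\qquad\Prob\big(d_2>\sqrt v/4\big)\leq\frac12.
\]
By Proposition~\ref{prop.gauss}(iii), the second bound implies $\alpha\geq\sqrt\rho/4$.
Another application gives $\Prob(d_2>\sqrt v/2+\sigma u)\leq\bar\Phi(\alpha+u)\leq e^{-\alpha u}\bar\Phi(\alpha)$.
Therefore
\[
\E(d_2^2-v/4)_+
\leq\bar\Phi(\alpha)\int_0^\infty(\sqrt v+2\sigma u)\sigma e^{-\alpha u}\,du
\leq\frac{8f}{v}\Big(4\sigma^2+\frac{32\sigma^2}{\rho}\Big)
\leq\frac{40f}{\rho}.
\]
Together with \eqref{eq.near}, this gives $\sum_c\E F_c\leq72f/r$, as required.

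\medskip
\noindent\textbf{Case II: $f>v/100$.}
Let $g=\E(d_1^2-\|x\|^2)_+$ be the gain from adding the mean to $C$.
We will show that
\begin{equation}
\label{eq.coarse}
\sum_{c\neq c_0}\E F_c\leq O(\sigma^2\log\rho)+\frac g{10}.
\end{equation}
This suffices.
Indeed, $\sigma^2\log\rho\leq100f\log r/r$, and the gain from adding the point $z$ in the hypothesis differs from $g$ by at most
\[
\E\big|\|x-z\|^2-\|x\|^2\big|\leq\|z\|^2+2\sigma\|z\|\leq\frac{5v}{r}\leq\frac{500f}{r}.
\]

We need two estimates for a $\Lambda$-Lipschitz function $H\geq0$ that vanishes on a halfspace $\{\langle x,u\rangle\leq\theta\}$, where $u\neq0$ and $\theta\geq0$:
\begin{align}
\label{eq.hardy}\theta\,\E H&\leq\Lambda\sigma^2\|u\|\,\Prob(H>0),\\
\label{eq.dirichlet}\E H^2&\leq2\Lambda^2\sigma^2\,\Prob(H>0).
\end{align}
The first follows from $\theta\,\E H\leq\E[H\langle x,u\rangle]=\E\langle\nabla H,\Sigma u\rangle$.
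For the second, $\Prob(H>0)\leq1/2$ implies $(\E H)^2\leq\frac12\E H^2$, and we apply Proposition~\ref{prop.gauss}(ii).

The function $F_c$ can have a large Lipschitz constant because of distant centers, so we compare $c$ only with centers of similar or smaller norm.
Put $a=\max\{\|c_0\|,\sigma\}$, and for $c\neq c_0$, define
\[
H_c(x)=\Big(\min\big\{\|x-c'\|^2:c'\in C-c,~\|c'\|\leq2\max\{\|c\|,a\}\big\}-\|x-c\|^2\Big)_+.
\]
Then $H_c\geq F_c$, and $H_c$ has Lipschitz constant at most $6\max\{\|c\|,a\}$.
Since $c_0$ appears in the minimum, $H_c$ vanishes on the halfspace
\begin{equation}
\label{eq.halfspace}
\langle x,c-c_0\rangle\leq\tfrac12\big(\|c\|^2-\|c_0\|^2\big),
\end{equation}
whose right-hand side is nonnegative.
Call $c\neq c_0$ \emph{long} if $\|c\|>2a$, and \emph{short} otherwise.

For a long center, $\|c-c_0\|\leq\frac32\|c\|$ and the right-hand side of \eqref{eq.halfspace} is at least $\frac38\|c\|^2$.
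Thus \eqref{eq.hardy} gives $\E H_c\leq24\sigma^2\Prob(H_c>0)$.
Now fix $x$, and consider the long centers with $H_c(x)>0$.
Any two of their norms differ by a factor greater than $2$, since otherwise each center would be strictly closer to $x$ than the other.
Each also satisfies $\|c\|\leq\|x\|+\|x-c_0\|\leq2\|x\|+\|c\|/2$, so its norm lies in $(2\sigma,4\|x\|]$.
Hence there are at most $1+\frac12\log_2(1+4\|x\|^2/\sigma^2)$ of them, and Jensen's inequality gives
\begin{equation}
\label{eq.long}
\sum_{c\text{ long}}\E F_c=O(\sigma^2\log\rho).
\end{equation}

Among the short centers, at most one $H_c$ is positive at any point, and each is $12a$-Lipschitz.
Their sum $H$ therefore satisfies $\E H^2\leq288\sigma^2a^2$ by \eqref{eq.dirichlet}.
If $a=\sigma$, then $\E H=O(\sigma^2)$, and \eqref{eq.coarse} follows.
Otherwise, every short center has $a\leq\|c\|\leq2a$, and we define
\[
H'_c(x)=\min\Big\{H_c(x),\big(\|x\|^2+a^2/2-\|x-c\|^2\big)_+\Big\}.
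\]
This function is $12a$-Lipschitz, and it vanishes when $\langle x,c\rangle\leq a^2/4$.
By \eqref{eq.hardy}, the sum $H'$ of these functions over the short centers satisfies $\E H'\leq96\sigma^2$.

If $F_c(x)>H'_c(x)$ for a short center $c$, then $d_1=\|x-c\|$, and the second term attains the minimum in $H'_c(x)$.
Thus $x$ belongs to the event
\[
\mathcal E=\big\{(d_1^2-\|x\|^2)_++H'\geq a^2/2\big\}.
\]
Markov's inequality gives $\Prob(\mathcal E)\leq2(g+96\sigma^2)/a^2$, and so by Cauchy--Schwarz,
\[
\sum_{c\text{ short}}\E F_c
\leq\E H'+\E[H1_{\mathcal E}]
\leq96\sigma^2+24\sigma\sqrt{g+96\sigma^2}
\leq O(\sigma^2)+\frac g{10}.
\]
Adding \eqref{eq.long} proves \eqref{eq.coarse}.
\qed

\section{Proof of Theorem~\ref{thm.hard}}

For a finite set $\mathcal A$, let $Q(j)$ denote the smallest possible sum of squared distances from the points of $\mathcal A$ to a set of at most $j$ centers.
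We use two known results.
The first comes from a reduction from vertex cover in triangle-free graphs of bounded degree.

\begin{proposition}[\citet{ACKS}]
\label{prop.acks}
There is a constant $\alpha\in(0,1)$ for which the following problem is NP-hard.
Given a set $\mathcal A$ of $n$ vectors in $\{0,1\}^d$, each with exactly two nonzero entries, and an integer $j_0\in[\alpha n,n]$, distinguish between $Q(j_0)\leq n-j_0$ (a yes instance) and $Q(j_0)\geq n-j_0+\alpha n$ (a no instance).
\end{proposition}

\begin{proposition}[Zador's theorem; Theorem~6.2 in \citet{GL}]
\label{prop.zador}
Let $q(j)$ be the optimal cost of $j$ centers for the standard Gaussian on $\R^r$.
Then $j^{2/r}q(j)$ converges to some $\zeta_r\in(0,\infty)$ as $j\to\infty$.
\end{proposition}

For each part of the theorem, we construct a mixture with weights $n^{-O(1)}$ (or $n^{-O(1/\beta)}$ in part (ii)) whose optimal cost distinguishes yes instances from no instances.
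This suffices: by Lemma~\ref{lem.sample}, a sample of large enough polynomial size has the same optimal cost up to a factor $1+o(1)$ with probability $1-o(1)$, and the reduction can generate as many bits of this sample as the algorithm reads.
Here and below, $o(\cdot)$ refers to $n\to\infty$ with $r$ and $\beta$ fixed.

\medskip
\noindent\textbf{Part (i).}
We use a single heavy Gaussian to compete with $\mathcal A$ for centers.
First, we record how $D(j)=Q(j)-(n-j)$ depends on $j$.
Squared distances between distinct points of $\mathcal A$ lie in $[2,4]$.
A cluster of size $p$ therefore costs at least $p-1$, and so $D(j)\geq0$.
For $j\geq j_0$, dissolving the smallest of $j+1$ clusters shows that $Q(j)\leq Q(j+1)+4/\alpha$.
Since $Q$ is also nonincreasing, every no instance satisfies
\begin{equation}
\label{eq.D}
D(j)\geq\Big(\alpha n-\frac4\alpha|j-j_0|\Big)_+.
\end{equation}

Put $k=3n$ and $J=k-j_0$, and define $W$ by $W\zeta_rJ^{-2/r}=rJ/2$.
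We work in $\R^d\times\R^r$.
Let $\Sigma$ be the orthogonal projection onto the second factor, which has effective rank $r$, and pick $b\in\R^d$ of norm $n^{10}$.
Let $P$ be the measure that has mass $n^{-2}$ at $(nu,0)$ for each $u\in\mathcal A$, plus $W$ times $\mathcal N((b,0),\Sigma)$.
We claim that
\begin{equation}
\label{eq.split}
\min_{|C|\leq k}f_P(C)=\min_{1\leq j\leq n}\big(Q(j)+h(j)\big)+o(n),
\qquad
h(j):=\frac{rJ}{2}\Big(\frac{k-j}{J}\Big)^{-2/r}.
\end{equation}
For the upper bound, give $j$ centers to the point masses and $k-j$ to the Gaussian, and apply Proposition~\ref{prop.zador}.
For the lower bound, suppose an optimal set has $j$ centers of norm at most $n^{10}/2$.
Its cost is $O(rn)$, so these centers serve all of the point masses, at cost at least $Q(j)$.
Replacing them by the single center $(b,0)$ can only increase the cost of Gaussian points at distance greater than $n^{10}/2$ from $(b,0)$.
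Hence the Gaussian costs at least $Wq(k-j+1)-o(1)$.
Since $Q(n)=0$ and $q$ is nonincreasing, the resulting bound for $j>n$ is at least the bound for $j=n$.
Proposition~\ref{prop.zador} now gives \eqref{eq.split}.

We have $h'(j_0)=1$, and $h''\geq\frac1{3n}(\frac23)^4\geq\frac1{16n}$ on $[1,n]$.
Writing $Y=n-j_0+h(j_0)\leq3rn$, it follows that
\[
Q(j)+h(j)\geq Y+D(j)+\frac{(j-j_0)^2}{32n}.
\]
In a yes instance, the choice $j=j_0$ shows that the minimum on the right-hand side of \eqref{eq.split} is at most $Y$.
In a no instance, this minimum is at least $Y+\alpha^4n/2048$: we use \eqref{eq.D} if $|j-j_0|\leq\alpha^2n/8$, and the quadratic term otherwise.
The two cases thus differ by a factor $1+\Omega(1/r)$, with an absolute implied constant.
Since $r$ is fixed, a fixed rational approximation of $\zeta_r$ preserves half of this gap.

Finally, replace each point mass by a Gaussian with the same mass and mean and with covariance $\Sigma$.
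This changes every $\sqrt{f_P(C)}$ by at most $\sqrt{r/n}$, and so it changes the optimal cost by $o(n)$.
After dividing by the total mass, we obtain a mixture of $n+1\leq k$ Gaussians with covariance $\Sigma$ and weights $n^{-O(1)}$, as desired.

\medskip
\noindent\textbf{Part (ii).}
Put $k=\lceil n^{1/\beta}\rceil$, $m=d$ and $L=km$.
Take as means the points of $L\mathcal A$, along with $k-j_0$ further points at distance at least $4Ln$ from each other and from $L\mathcal A$.
There are at most $k+k^\beta$ means.
Give each of them unit mass.
A cluster containing one of the further points and any other point costs at least $8L^2n^2$, while $Q(j_0)\leq4n$.
The optimal cost of $k$ centers is therefore $L^2Q(j_0)$.
Replacing each point by a Gaussian with identity covariance changes the square root of every cost by at most $\sqrt{2km}$, and so it changes the optimal cost by $o(L^2n)$.
After normalization, yes and no instances differ by a factor of at least $1+\alpha-o(1)$.
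\qed

\end{document}
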